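# Limits of Game-Agnostic Optimistic Policy Gradient in Markov Games: The Optimal Rate, Resonance, and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast optimistic policy gradient with a smoothed critic can converge when the players do not know whether their Markov game is cooperative or zero-sum. Ding, Wei, Zhang, and Jovanović (2022) proved a Nash regret of $O(T^{-1/6})$ in both classes. We show that the best possible exponent is exactly $1/3$, although either class alone admits $1/2$. The lower bound covers every non-increasing critic rate, including rates tuned to the horizon. Its main ingredient is a zero-sum game with $O(\log T)$ states in which the critic drives a chain of resonant oscillations. The matching upper bound has no explicit dependence on the number of states. Finally, we show that the guarantee does not extend to Markov potential games: for every vanishing critic rate, the method cycles forever in some four-state potential game.

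## 1. Introduction

In multi-agent reinforcement learning, a player often sees only her own rewards and cannot tell whether the other player is an ally or an adversary. Guarantees for Markov games (Shapley, 1953) usually assume that the answer is known, and they tune the algorithm accordingly. A *game-agnostic* guarantee asks one algorithm, with one choice of parameters, to approach a Nash equilibrium in both cases.

Wei et al. (2021) introduced optimistic policy gradient with a smoothed critic and proved an average duality gap of $\tilde O(T^{-1/2})$ in zero-sum Markov games. Ding et al. (2022, Theorems 5 and 6) showed that the same method converges in cooperative Markov games, and that one choice of parameters gives Nash regret $O(T^{-1/6})$ in both classes. To our knowledge, this is the best game-agnostic rate known for Markov games. They left larger classes of games open. We therefore ask:

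<p align="center"><em>How far can the game-agnostic guarantee for this method be improved, in its rate and in the games that it covers?</em></p>

We answer both parts. Below, $\alpha$ is the critic's learning rate at time $T/2$.

- We construct a three-state cooperative game with Nash regret $\Omega(\min\{1,1/(\alpha T)\})$ (Theorem 1). For $\alpha T\gtrsim\log^2T$, we construct a zero-sum game with $O(\log T)$ states and Nash regret $\Omega(\sqrt\alpha)$ (Theorem 2). Hence no tuning beats $T^{-1/3}$ in both classes.
- We prove matching upper bounds (Theorem 3). The optimal game-agnostic rate is $\Theta(T^{-1/3})$, and the iteration complexity improves from $O(\epsilon^{-6})$ to $O(\epsilon^{-3})$. We also identify the trade-off between the two classes (Corollaries 1 and 2).
- We show that, for every vanishing critic rate, the Nash regret fails to vanish in some four-state Markov potential game (Theorem 4).

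The closest earlier work is as follows.

**Game-agnostic convergence.** Baudin and Laraki (2022) and Donmez et al. (2026) study dynamics that converge asymptotically in zero-sum and identical-interest stochastic games. For Markov potential games (Leonardos et al., 2022), convergence is known with exact policy evaluation (Ding et al., 2022) and with a critic that is faster than the actor (Maheshwari et al., 2022). Zinkevich et al. (2005) showed that value iteration can cycle in general-sum games. Our cycle occurs in an exact potential game.

**Optimistic methods in zero-sum games.** Golowich et al. (2020) proved $T^{-1/2}$ last-iterate lower bounds in games without states. Other algorithms are faster in zero-sum Markov games alone (Cen et al., 2023). For polynomially decaying critic rates, the analysis of Wei et al. (2021) already gives an upper bound of order $\sqrt\alpha$, up to logarithms and factors polynomial in the number of states. We remove those factors and show that $\sqrt\alpha$ is attained. Our upper bounds also use the monotonicity of the cooperative critic, found by Ding et al. (2022). Our control of the zero-sum critic is related to that of Yang and Ma (2023).

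**Resonance in learning dynamics.** Dagan et al. (2026) use a frequency-doubling cascade to prove regret lower bounds for Optimistic Hedge in three-player general-sum games. Our cascade follows the same principle, but it lives in a two-player zero-sum game, where optimism damps every stage and the critic supplies the coupling. Baelde (2026) studies resonance in primal-dual learning in a non-stationary environment. Our locking lemma is a projected, discrete-time form of injection locking (Adler, 1946).

## 2. Preliminaries

We consider a two-player Markov game with $S<\infty$ states, $A$ actions per player, transition kernel $\mathbb P$, discount factor $\gamma\in(0,1)$, and initial distribution $\rho$. Each reward function $r_i$ takes values in an interval of length one. For stationary policies $x=(x_s)$ and $y=(y_s)$, let $V_i^{x,y}$ be player $i$'s discounted value function. Let $d_\rho^{x,y}(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr(s_h=s)$.

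The game is *cooperative* if $r_2=r_1$ and *zero-sum* if $r_2=-r_1$. It is a *Markov potential game* (MPG) if there is a function $\Phi^{x,y}(s)$ such that, for every $s$, a change of policy by player $i$ alone changes $V_i^{x,y}(s)$ and $\Phi^{x,y}(s)$ equally. Cooperative games are MPGs.

**Definition 1 (Minimax distribution mismatch coefficient; Ding et al., 2022).**
$$\tilde\kappa_\rho:=\inf_{\nu\in\Delta(\mathcal S)}\sup_{x,y}\|d_\rho^{x,y}/\nu\|_\infty=\sum_s\max_{x,y}d_\rho^{x,y}(s)\in[1,S].$$

**Other notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal P$ for Euclidean projection. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

## 3. Game-Agnostic Learning Setting

The policies $x^{(1)}=\bar x^{(1)}$ and $y^{(1)}=\bar y^{(1)}$ are uniform, and the critics start at $\mathcal V_i^{(0)}=0$. At every state $s$ and time $t\ge1$,
$$
\begin{aligned}
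\mathcal Q^{(t)}_{i,s}(a,b)&=r_i(s,a,b)+\gamma\textstyle\sum_{s'}\mathbb P(s'\mid s,a,b)\,\mathcal V^{(t-1)}_{i,s'},\\
\bar x_s^{(t+1)}&=\mathcal P\big(\bar x_s^{(t)}+\eta\,\mathcal Q^{(t)}_{1,s}y_s^{(t)}\big),\qquad
x_s^{(t+1)}=\mathcal P\big(\bar x_s^{(t+1)}+\eta\,\mathcal Q^{(t)}_{1,s}y_s^{(t)}\big),\\
\mathcal V^{(t)}_{i,s}&=(1-\alpha^{(t)})\,\mathcal V^{(t-1)}_{i,s}+\alpha^{(t)}(x_s^{(t)})^\top\mathcal Q^{(t)}_{i,s}y_s^{(t)}.
\end{aligned}\tag{1}
$$
The projections are onto the simplex. Player 2 updates $\bar y$ and $y$ in the same way, using $(\mathcal Q^{(t)}_{2,s})^\top x_s^{(t)}$. In cooperative and zero-sum games, this is Algorithm 3 of Ding et al. (2022).

We call the parameters *admissible* if $0<\eta\le1$ and $\alpha^{(t)}\in(0,1/6]$ is non-increasing with $\sum_t\alpha^{(t)}=\infty$. This includes every choice allowed in that paper. We use the performance measure of its Theorem 6:
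$$\mathrm{Gap}(x,y):=\max_{x'}V_1^{x',y}(\rho)-V_1^{x,y}(\rho)+\max_{y'}V_2^{x,y'}(\rho)-V_2^{x,y}(\rho),$$
$$\text{Nash-Regret}(T):=\frac1T\sum_{t=1}^T\mathrm{Gap}_t,\qquad \mathrm{Gap}_t:=\mathrm{Gap}(x^{(t)},y^{(t)}).$$
In a zero-sum game, this is the average duality gap. Given $T$, we set $\bar\alpha:=\alpha^{(\lceil T/2\rceil)}$.

## 4. Lower Bounds

### 4.1 Slow critics in Markov cooperative games

A slow critic reports a late improvement only after a delay of about $1/\bar\alpha$. Theorem 1 turns this delay into regret. Its proof is in Appendix B.1.

**Theorem 1 (Lower bound for Markov cooperative games).** *For all admissible parameters and all $T\ge2$, there is a cooperative game with $A=2$, $S\le3$, and $\tilde\kappa_\rho\le2$ in which*
$$\text{Nash-Regret}(T)\gtrsim\gamma\min\Big\{1,\frac1{T\bar\alpha}\Big\}.$$

### 4.2 Fast critics in zero-sum Markov games

A fast critic transmits oscillations from one state to another. Theorem 2 is proved in Appendix B.2.

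**Theorem 2 (Lower bound for zero-sum Markov games).** *There is an absolute constant $C$ with the following property. For all admissible parameters and all $T\ge2$ with $T\bar\alpha\ge C\log^2T$, there is a zero-sum game with $A=2$, $S\le C\log T$, and $\tilde\kappa_\rho\le2$ in which*
$$\text{Nash-Regret}(T)\gtrsim\gamma\sqrt{\bar\alpha}.$$

Both games can be padded with unreachable states, so the parameters may depend on $S$ as well as on $T$. For the rate $\alpha^{(t)}=t^{-1/3}/6$ of Ding et al. (2022), Theorem 2 gives $\Omega(T^{-1/6})$. Their exponent is thus exact for their parameters.

**Remark 1 (Key techniques).** In a scaled matching-pennies game, the iterates rotate by an angle $\omega$ per step. The gap is of order $\omega/\eta$, and optimism damps the orbit at a rate of order $\omega^2$. The payoff oscillates at frequency $2\omega$. Through the critic, it can exert a force of order $\min\{\omega,\alpha\}$ on any state that leads to this one. If that state has natural frequency $2\omega$, the force overcomes the damping whenever $\omega^2\ll\alpha$. We start from $\omega\approx T^{-1/2}$, which survives $T$ steps unaided, and double the frequency until it reaches $\sqrt\alpha$.

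The difficulty is that each of the $O(\log T)$ stages squares the signal and so doubles its errors. We drive each stage hard enough that the projection holds its amplitude near one, which resets the amplitude error. The phase drift still doubles from stage to stage, but the applied force quadruples, so every stage can follow its input.

## 5. The Optimal Game-Agnostic Rate

For $p\in[0,1]$, consider
$$\alpha^{(t)}=\frac16\Big(\frac H{H+t}\Big)^p,\qquad H=\frac{24}{1-\gamma},\qquad 0<\eta\le\frac{(1-\gamma)^{3/2}}{8A}.\tag{2}$$
The results of this section are proved in Appendix C.

**Theorem 3 (Upper bounds).** *With the parameters (2),*
$$\text{Nash-Regret}(T)\lesssim
\begin{cases}
\sqrt{\dfrac{\tilde\kappa_\rho}{\eta(1-\gamma)^3T}}+\dfrac{\tilde\kappa_\rho}{(1-\gamma)^2\,T\alpha^{(T)}}&\text{in every cooperative game},\\[4mm]
\dfrac{\sqrt{\tilde\kappa_\rho\,\alpha^{(T)}}}{\eta(1-\gamma)^2}&\text{in every zero-sum game}.
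\end{cases}$$
*For $p=2/3$ and the largest $\eta$ in (2), both bounds are $\lesssim\tilde\kappa_\rho A(1-\gamma)^{-4}T^{-1/3}$.*

In the cooperative analysis of Ding et al. (2022), the critic contributes a term of order $1/(\alpha^{(T)}\sqrt T)$. We reduce it to $1/(\alpha^{(T)}T)$ by telescoping the Bellman residuals of the monotone critic.

Fix $\gamma$. Let $\mathcal R_{\rm co}(T)$ and $\mathcal R_{\rm zs}(T)$ be the suprema of Nash-Regret$(T)$ over cooperative and zero-sum games, respectively, with $A=2$ and $\tilde\kappa_\rho\le2$.

**Corollary 1 (Optimal rate and trade-off).** *The infimum over admissible parameters satisfies*
$$\inf_{\eta,\,\alpha}\ \max\{\mathcal R_{\rm co}(T),\mathcal R_{\rm zs}(T)\}=\Theta(T^{-1/3}).$$
*Moreover, every admissible choice satisfies either $\mathcal R_{\rm co}(T)\gtrsim\gamma/\log^2T$ or*
$$\mathcal R_{\rm co}(T)\cdot\mathcal R_{\rm zs}(T)^2\gtrsim\gamma^3/T.$$
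*For fixed $\eta$ and $1/2\le p<1$, the parameters (2) attain this trade-off, with $\mathcal R_{\rm co}(T)=\Theta(T^{p-1})$ and $\mathcal R_{\rm zs}(T)=\Theta(T^{-p/2})$.*

Players who know the class obtain $O(T^{-1/2})$ from Theorem 3 by taking $p=0$ or $p=1$. Not knowing it therefore costs a polynomial factor. Since the hard games have $O(\log T)$ states, no bound of the form $\mathrm{poly}(S)\,T^{-c}$ with $c>1/3$ is possible either.

For polynomial critic rates, selecting the best iterate does not help.

**Corollary 2 (Lower bounds for every iterate).** *Fix $\gamma$ and admissible parameters with $\alpha^{(t)}=D(H'+t)^{-p}$, where $H'\ge0$ and $0<p\le1$. There is $c>0$ such that, for every $T\ge2$:*

1. *some cooperative game has $\min_{t\le T}\mathrm{Gap}_t\ge c/\sum_{t\le T}\alpha^{(t)}$;*
2. *if $p<1$, some zero-sum game has $\min_{t\le T}\mathrm{Gap}_t\ge c\,T^{-p/2}$.*

*Both games have $A=2$ and $\tilde\kappa_\rho\le2$.*

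In particular, the critic rate of order $1/t$ used by Wei et al. (2021) can need $\exp(\Omega(1/\epsilon))$ iterations to reach gap $\epsilon$ in a cooperative game.

## 6. Non-Convergence in Markov Potential Games

With exact policy evaluation, the independent policy gradient of Ding et al. (2022) has vanishing Nash regret in all MPGs, as it does in cooperative games. A smoothed critic separates the two classes. Theorem 4 is proved in Appendix D.

**Theorem 4 (Cycles in Markov potential games).** *For every $\gamma\in(0,1)$ there is $c(\gamma)>0$ with the following property. For all admissible parameters with $\alpha^{(t)}\to0$, there is an MPG with $S=4$, $A=2$, and positive transition probabilities in which*
$$\limsup_{T\to\infty}\ \text{Nash-Regret}(T)\ge c(\gamma).$$
*At one state, both players switch infinitely often between a strictly dominant action and a strictly dominated one.*

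In this game, actions change when the rewarding states are visited but not their discounted number of visits. Exact values are unaffected by the timing, whereas a lagging critic reacts to it.

If $\alpha^{(t)}$ does not vanish, Theorem 2 keeps $\mathcal R_{\rm zs}(T)$ bounded away from zero. Together with Theorem 4, this proves the following.

**Corollary 3 (No common guarantee).** *For fixed $\gamma$ and any fixed admissible parameters, the worst-case Nash regret over zero-sum games and MPGs with $A=2$ and $\tilde\kappa_\rho\le4$ does not tend to zero.*

## 7. Concluding Remarks

For optimistic policy gradient with a smoothed critic, the optimal common rate in cooperative and zero-sum games is $T^{-1/3}$. No common rate exists once all MPGs are included.

Our lower bounds concern algorithm (1) with a predetermined, non-increasing critic rate. They do not cover adaptive critics or other algorithms. The hard games depend on the parameters, and those of Theorems 1 and 4 contain one very small reward coefficient. It remains open whether Theorem 2 holds with a number of states independent of $T$.

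## References

- R. Adler. A study of locking phenomena in oscillators. *Proceedings of the IRE*, 1946.
- M. Baelde. Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788, 2026.
- L. Baudin and R. Laraki. Best-response dynamics and fictitious play in identical-interest and zero-sum stochastic games. *ICML*, 2022.
- S. Cen, Y. Chi, S. S. Du, and L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. *ICLR*, 2023.
- Y. Dagan, N. Eisen, L. Erez, and T. Koren. Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.
- D. Ding, C.-Y. Wei, K. Zhang, and M. R. Jovanović. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. *ICML*, 2022.
- A. S. Donmez, Y. Arslantas, and M. O. Sayin. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606, 2026.
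- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- N. Golowich, S. Pattathil, and C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*, 2020.
- S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*, 2022.
- C. Maheshwari, M. Wu, D. Pai, and S. Sastry. Independent and decentralized learning in Markov potential games. arXiv:2205.14590, 2022.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- L. S. Shapley. Stochastic games. *PNAS*, 1953.
- C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.
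- Y. Yang and C. Ma. $O(T^{-1})$ convergence of optimistic-follow-the-regularized-leader in two-player zero-sum Markov games. *ICLR*, 2023.
- M. Zinkevich, A. Greenwald, and M. L. Littman. Cyclic equilibria in Markov games. *NeurIPS*, 2005.

---

# Supplementary Materials

From now on, time is a subscript, and we omit the state when it is fixed.

## A. The Algorithm in Two-Action Games

Adding a constant to $r_i$ adds a state-independent number to player $i$'s critic at each time. It changes neither the policies nor the gaps. Our examples use rewards in $[-\frac12,\frac12]$ and actions $a,b\in\{\pm1\}$. A *sink* is an absorbing state with zero reward, so its critic is always zero.

In the examples, we identify mixed actions with their means $x,y\in[-1,1]$. Let $g_t$ be the slope in $x$ of player 1's expected $\mathcal Q$-value at time $t$. Then (1) reads
$$\bar x_{t+1}=\mathcal P_{[-1,1]}(\bar x_t+2\eta g_t),\qquad x_{t+1}=\mathcal P_{[-1,1]}(\bar x_{t+1}+2\eta g_t),\qquad x_1=\bar x_1=0,\tag{3}$$
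and likewise for player 2.

Slow escape from a saddle point (cf. Du et al., 2017) lets us schedule an event. A *timer* is a state with action-independent transitions at which both players receive $\frac14ab+\beta(a+b)$.

**Lemma 1 (Timer).** *Let $t_0$ be an integer with $\eta(t_0-1)\ge\frac12$. There is $\beta\in(0,\frac18]$ for which the expected reward $R_t\in[0,\frac12]$ at a timer satisfies $R_t\le\frac1{16}$ for $t\le t_0$, and $R_t=R_\infty:=\frac14+2\beta$ for $t\ge t_0+16/\eta$.*

*Proof.* We have $x_t=y_t$, $g_t=x_t/4+\beta$, and $R_t=x_t^2/4+2\beta x_t$. By induction in (3), both $\bar x_t$ and $x_t$ are non-decreasing, and $x_t\ge\bar x_t\ge0$.

The number $x_{t_0}$ is continuous in $\beta$. It is $0$ at $\beta=0$ and at least $\min\{1,\eta(t_0-1)/4\}\ge\frac18$ at $\beta=\frac18$. Choose $\beta$ so that $x_{t_0}=\frac18$. Then $R_t\le\frac1{256}+\frac1{32}$ for $t\le t_0$. For $t\ge t_0$ we have $g_t\ge\frac1{32}$, so $\bar x_t$ gains at least $\eta/16$ per step until it equals $1$. ∎

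## B. Proofs for Section 4

### B.1 Proof of Theorem 1

**Lemma 2 (Stale critic).** *If $\eta(t_0-1)\ge\frac12$, some three-state cooperative game with $\tilde\kappa_\rho\le2$ has $\mathrm{Gap}_t\ge\gamma/16$ whenever $t_0+16/\eta\le t\le t_0+1/(8\alpha_{t_0})$.*

*Proof.* The states are a root, where play starts, the timer of Lemma 1, and a sink. At the root, $a=+1$ pays zero and leads to the timer, while $a=-1$ pays $\gamma/8$ and leads to the sink. The timer leads to the sink. Thus $\tilde\kappa_\rho\le(1-\gamma)(1+\gamma)+1\le2$.

The timer's critic is nonnegative and is at most $\frac1{16}$ until time $t_0$. Afterwards it grows by at most $\alpha_{t_0}/2$ per step, so it is at most $\frac18$ for all $t\le t_0+1/(8\alpha_{t_0})$. Throughout this time, the slope at the root, $\frac\gamma2(\mathcal V_{t-1}(\text{timer})-\frac18)$, is nonpositive. Hence $x_t\le0$ at the root. Once $t\ge t_0+16/\eta$, switching to $a=+1$ gains $\frac{1-x_t}2\gamma(R_t-\frac18)\ge\gamma/16$. ∎

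*Proof of Theorem 1.* Let $\ell=\min\{1/(8\bar\alpha),T/4\}$.

If $\eta\ell\ge64$, apply Lemma 2 with $t_0=\lceil T/2\rceil$. The gap is at least $\gamma/16$ on $[t_0+\ell/4,\,t_0+\ell]\subseteq[1,T]$, which contains at least $\ell/2$ integers.

If $\eta\ell<64$, use one state with common reward $a/2$. By (3), $x_t\le2\eta(t-1)$, so the gap is at least $\frac14$ for $t\le1+1/(4\eta)$. At least $\ell/256$ of these times lie in $[1,T]$.

In both cases, Nash-Regret$(T)\gtrsim\gamma\ell/T$. ∎

### B.2 Proof of Theorem 2

We identify $\mathbb R^2$ with $\mathbb C$. We write $\langle\cdot,\cdot\rangle$ for the real inner product, $w^*$ for the conjugate, and $\square$ for the square $[-1,1]^2$. Let $\delta\in(0,\frac1{10})$. In Lemmas 3 and 4, the constants in $O(\cdot)$ are absolute and do not depend on $\delta$.

**Definition 2.** A sequence $w_t\in\mathbb C$ is *$(\omega,\mu)$-tuned* on a time interval if there are real numbers $\theta_t$ such that, whenever the indices lie in that interval,
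$$|w_t-e^{\mathrm i\theta_t}|\le\delta,\qquad|\theta_{t+1}-\theta_t-\omega|\le\mu,\tag{4}$$
$$\sum_{t\in J}|w_{t+1}-e^{\mathrm i\omega}w_t|\le8\mu|J|+\delta\quad\text{for every subinterval }J.\tag{5}$$

We first show that a resonant force tunes an oscillator, whatever its initial position.

**Lemma 3 (Phase locking).** *There is $\varepsilon_0=\varepsilon_0(\delta)>0$ such that the following holds when $0<\omega^2\le\mu\le\varepsilon_0\omega$. Suppose that on $[t',n]$ we have $w_t\in\square$ and*
$$w_{t+1}=\mathcal P_\square(e^{\mathrm i\omega}w_t+F_t),\qquad|F_t-2\mu\cos\phi_t|\le\frac\mu{100},\qquad|\phi_{t+1}-\phi_t-\omega|\le\frac\mu2.$$
*Then $w$ is $(\omega,\mu)$-tuned on $[t'+20/\mu,\,n]$.*

*Proof.* Put $m=\lceil(\mu\omega)^{-1/2}\rceil$ and $h=m\mu$. Then $\omega\le\mu/\omega\le h^2\le4\varepsilon_0$, so we may take $h$ as small as needed. Define
$$u_t=e^{-\mathrm i\omega t}w_t,\qquad \nu_t=e^{\mathrm i\omega}w_t+F_t-w_{t+1},$$
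so that $u_{t+1}=u_t+e^{-\mathrm i\omega(t+1)}(F_t-\nu_t)$.

The vector $\nu_t$ is an outward normal of $\square$ at $w_{t+1}$. Since $\square$ contains the unit disc, $\langle\nu_t,w_{t+1}\rangle\ge|\nu_t|$. Using $|w_{t+1}|\le\sqrt2$ and $|F_t|\le3\mu$, we obtain
$$|u_{t+1}|\le|u_t|+3\mu-|\nu_t|/\sqrt2,\tag{6}$$
$$\nu_t\neq0\ \Longrightarrow\ |w_{t+1}|\ge1\ \text{ and }\ \big|\nu_t/|\nu_t|-w_{t+1}\big|^2\le|w_{t+1}|^2-1.\tag{7}$$

**Bounding the overshoot.** Let $\ell=\lceil2\pi/\omega\rceil$. Some $j\in[t,t+\ell]$ has $\mathrm{Re}(e^{\mathrm i\omega j}u_t)\ge|u_t|-\omega^2$. As $\mathrm{Re}\,w_j\le1$,
$$|u_t|-1-\omega^2\le|u_j-u_t|\le3\mu\ell+\sum_{t\le k<t+\ell}|\nu_k|.$$
Combining this with (6) gives
$$|u_{t+\ell}|-1\le(1-2^{-1/2})(|u_t|-1)+O(h^2).$$
The first $1/\mu$ steps contain $\gtrsim h^{-2}$ periods of length $\ell$. After these steps, $|u_t|\le1+O(h^2)$. We consider only such times from now on.

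Sum (6) from the start of an interval $J$ to the last $t\in J$ with $\nu_t\ne0$, if there is one. By (7),
$$\sum_{t\in J}|\nu_t|\le5\mu|J|+O(h^2).$$
This proves (5). It also shows that $u$ moves by $O(h)$ during any $m$ steps.

**Averaging over a block.** Divide time into blocks of $m$ steps. Let $e_t=e^{\mathrm i(\phi_t-\omega(t+1))}$. Then $|e_{t+1}-e_t|\le\mu/2$ and
$$e^{-\mathrm i\omega(t+1)}\,2\mu\cos\phi_t=\mu e_t+\mu e_t^*e^{-2\mathrm i\omega(t+1)}.$$
Consider a block starting at $t$. Freezing $e$ at $e_t$ changes any partial sum of these terms by $O(h^2)$. The second term then has geometric partial sums of size $O(\mu/\omega)=O(h^2)$. By (7), for $k$ in the block,
$$e^{-\mathrm i\omega(k+1)}\nu_k=|\nu_k|\,(u_t+O(h)).$$
Hence, for $0\le j\le m$,
$$u_{t+j}=(1-\Lambda_j)u_t+j\mu(e_t+\xi_j)+O(h^2),\tag{8}$$
where $\Lambda_j=\sum_{t\le k<t+j}|\nu_k|=O(h)$ and $|\xi_j|\le0.01$. With $c_t=\langle u_t,e_t\rangle$, this gives
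$$|u_{t+j}|^2=(1-2\Lambda_j)|u_t|^2+2j\mu\big(c_t+\langle u_t,\xi_j\rangle\big)+O(h^2).\tag{9}$$
If $\Lambda_m>0$, the least $j$ with $\Lambda_j=\Lambda_m$ has $|u_{t+j}|\ge1$ by (7). Substituting this and $|u_t|\le1+O(h^2)$ in (9) yields
$$\Lambda_m\le h\max\{c_t+0.01,\,0\}+O(h^2).\tag{10}$$
The bound is trivial if $\Lambda_m=0$.

**Alignment with the force.** Suppose that $c_t\le\frac12$. By (8), (10), and $|e_{t+m}-e_t|\le h/2$,
$$c_{t+m}\ge c_t-0.255h+0.99h-0.5h-O(h^2)\ge c_t+h/5.$$
Initially $c_t\ge-1.1$, and $c$ changes by $O(h)$ within a block. After at most $9/\mu$ further steps, we therefore have $c_t\ge\frac12-O(h)\ge0.4$ at all times.

**Amplitude and phase.** From then on, (9) shows that a block with $\Lambda_m=0$ increases $|u|^2$ by at least $h/2$. A block with $\Lambda_m>0$ ends with $|u|\ge1-O(h)$. After at most $4/\mu$ more steps, $|u_t|=1+O(h)$ at all times. Dividing (8) by $u_t$ now gives
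$$|\arg(u_{t+m}/u_t)|\le h\big(\sqrt{1-0.4^2}+0.01\big)+O(h^2)\le h=m\mu.$$
Interpolate the argument of $u$ linearly between the starts of blocks, keep it constant on the last incomplete block, and add $\omega t$. The resulting $\theta_t$ satisfies (4) when $h$ is small relative to $\delta$. ∎

Next we show that the critic of a tuned state is nearly a sinusoid. For $0<\omega\le\frac14$ and $0<\alpha\le\frac16$, let
$$\Gamma(\alpha,\omega)=\frac{\alpha}{1-(1-\alpha)e^{-2\mathrm i\omega}}.$$
The denominator has squared modulus $\alpha^2+4(1-\alpha)\sin^2\omega$. It follows that
$$|\Gamma|\asymp\min\{1,\alpha/\omega\},\qquad|\partial_\alpha\Gamma|\lesssim|\Gamma|/\alpha.\tag{11}$$

**Lemma 4 (Response of the critic).** *On $[t',n]$, let $w$ be $(\omega,\mu)$-tuned with $\mu\le\delta\alpha$, and let $\alpha\le\alpha_t\le(1+\delta)\alpha$. Write $\Gamma=\Gamma(\alpha,\omega)$. Suppose that $|v_{t'}|\le64$ and*
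$$v_t=(1-\alpha_t)v_{t-1}+\alpha_tq_t,\qquad|q_t-\mathrm{Re}(\mathrm iw_t^2)|\le\delta|\Gamma|.$$
*Then $v_t=\mathrm{Re}(\mathrm i\Gamma e^{2\mathrm i\theta_t})+O(\delta|\Gamma|)$ for $t'+\frac1\alpha\log\frac1{\delta|\Gamma|}\le t\le n$.*

*Proof.* Put $\Gamma_t=\Gamma(\alpha_t,\omega)$ and $E_t=v_t-\mathrm{Re}(\mathrm i\Gamma_tw_t^2)$. The identity $\Gamma_t=\alpha_t+(1-\alpha_t)e^{-2\mathrm i\omega}\Gamma_t$ gives
$$|E_t|\le(1-\alpha_t)|E_{t-1}|+\alpha_t\delta|\Gamma|+O\big(|\Gamma_t-\Gamma_{t-1}|\big)+O\big(|\Gamma|\,|w_t-e^{\mathrm i\omega}w_{t-1}|\big).$$
We unroll this recursion and bound the four contributions.

- The initial error contributes $O(e^{-\alpha(t-t')})=O(\delta|\Gamma|)$.
- The second term contributes at most $\delta|\Gamma|$.
- The third contributes $O(\delta|\Gamma|)$, by (11) and the monotonicity of $\alpha_t$.
- For the fourth, split the past into intervals of length $\lceil1/\alpha\rceil$. The weights decay geometrically across them, so (5) gives $O(|\Gamma|(\mu/\alpha+\delta))=O(\delta|\Gamma|)$.

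Finally, $\Gamma_tw_t^2=\Gamma e^{2\mathrm i\theta_t}+O(\delta|\Gamma|)$ by (4) and (11). ∎

*Proof of Theorem 2.*

**Parameters.** Fix an absolute $\delta$ so small that the error in Lemma 4 is at most $|\Gamma|/400$. Put $M=1000/\delta^2$. Below, $c_1>0$ is a sufficiently small absolute constant, and $C$ is chosen last.

Let $n$ maximize $t^2\alpha_t$ over $1\le t\le T$, and let $\alpha=\alpha_n$. Then
$$n\sqrt\alpha\ge\tfrac12T\sqrt{\bar\alpha},\qquad n\alpha\ge n^2\alpha/T\ge\tfrac C4\log^2T.\tag{12}$$
Let $t_0=\lceil(1-\delta/3)n\rceil$. For $t\in[t_0,n]$, we have $\alpha\le\alpha_t\le(n/t)^2\alpha\le(1+\delta)\alpha$.

Let $\omega_\star=\min\{c_1\gamma\sqrt\alpha,\ \eta/2\}$. Let $K\ge0$ be the least integer with $2^{-K}\omega_\star\le\sqrt{\delta/(3n)}$, so that $K\lesssim\log T$. For $0\le k\le K$, set
$$\omega_k=2^{k-K}\omega_\star,\qquad\mu_k=M\omega_k^2,\qquad\sigma_k=\frac{\omega_k}{2\eta}\le\frac14,\qquad G_k=|\Gamma(\alpha,\omega_k)|.$$
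These satisfy
$$\mu_k\le Mc_1\gamma\min\{\omega_k,\alpha\}.\tag{13}$$
Let $\varsigma_0=\sigma_0/32$. For $k\ge1$, let $\varsigma_k=\sigma_k/2$ and
$$p_k=\frac{\mu_k}{\eta\gamma\varsigma_{k-1}G_{k-1}}.$$
By (11) and (13), $p_k\lesssim Mc_1$, so we may assume $p_k\le\frac1{10}$.

**The game.** The states are $0,\dots,K$ and a sink. Play starts at $K$.

- At state $0$, the reward is $r_1=-\sigma_0(a+\frac14)b$, and the next state is the sink.
- At state $k\ge1$, the reward is $r_1=-\sigma_kab$. The next state is $k-1$ with probability $p_k(1+a)$ and the sink otherwise.

State $K-j$ can be visited only at stage $j$, so $\tilde\kappa_\rho\le2$. By induction on $k$, all values and critics at state $k$ have modulus at most $2\sigma_k\le64\varsigma_k$.

At a given state, write $z_t=x_t+\mathrm iy_t$ and $\bar z_t=\bar x_t+\mathrm i\bar y_t$. Let $w_t=4\bar z_t+1$ at state $0$ and $w_t=\bar z_t$ at the other states. Call player 1's expected $\mathcal Q$-value the *target* of her critic. We prove the following by induction on $k$, for times $t_k$ specified below.

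> **Claim.** On $[t_k,n]$, the sequence $w$ of state $k$ is $(\omega_k,\mu_k)$-tuned, and the target at state $k$ equals $\varsigma_k\big(\mathrm{Re}(\mathrm iw_t^2)+O(\mu_k/\omega_k)\big)$.

**Base case.** At state $0$, let $\hat w_t=4z_t+1$, so that $w_1=\hat w_1=1$. While $|w|,|\hat w|\le2$, no projection is active, and
$$w_{t+1}=w_t+\mathrm i\omega_0\hat w_t,\qquad\hat w_{t+1}=w_{t+1}+\mathrm i\omega_0\hat w_t.$$
Hence $|\hat w_t-w_t|\le2\omega_0$ and $|w_{t+1}-e^{\mathrm i\omega_0}w_t|\le3\omega_0^2$. Inductively,
$$|w_t-e^{\mathrm i\omega_0(t-1)}|\le3\omega_0^2n\le\delta\qquad(t\le n),$$
which preserves $|w|,|\hat w|\le2$. The target is $\varsigma_0\mathrm{Re}(\mathrm i\hat w_t^2)$. This proves the claim for $k=0$.

**Inductive step.** At state $k\ge1$, (3) becomes
$$\bar z_{t+1}=\mathcal P_\square(\bar z_t+\mathrm i\omega_kz_t+f_t),\qquad z_{t+1}=\mathcal P_\square(\bar z_{t+1}+\mathrm i\omega_kz_t+f_t),$$
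where $f_t=2\eta\gamma p_k\mathcal V_{t-1}(k-1)$ and $\mathcal V$ is player 1's critic.

By (11), (13), and the claim for $k-1$, Lemma 4 applies to $v_t=\mathcal V_t(k-1)/\varsigma_{k-1}$ if $c_1$ is small. Since $G_{k-1}\gtrsim\alpha\ge1/T$, its waiting time is $O(\log T/\alpha)$. After that time, our choice of $p_k$ gives
$$|f_t-2\mu_k\cos\phi_t|\le\mu_k/200,\qquad\phi_t=2\theta_{t-1}+\text{const},$$
where $\theta$ is the phase of state $k-1$. By (4),
$$|\phi_{t+1}-\phi_t-\omega_k|\le2\mu_{k-1}=\mu_k/2.$$
From one step later, $|z_t-\bar z_t|\le\sqrt2\omega_k+3\mu_k\le2\omega_k$. Therefore
$$|\bar z_t+\mathrm i\omega_kz_t-e^{\mathrm i\omega_k}\bar z_t|\le3\omega_k^2\le\mu_k/200.$$
Lemma 3 now applies, since (13) gives $\mu_k\le\varepsilon_0\omega_k$. It shows that state $k$ is tuned from a time
$$t_k=t_{k-1}+O(\log T/\alpha)+20/\mu_k.$$
The target at state $k$ is $\varsigma_k\big(\mathrm{Re}(\mathrm iz_t^2)+2(1+x_t)f_t/\omega_k\big)$, which has the claimed form.

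**Bounding the regret.** If $K\ge1$, then $\omega_0^2>\delta/(12n)$. Thus
$$\sum_{k=1}^K\frac{20}{\mu_k}\le\frac{80n}{M\delta}\le\frac{\delta n}{12}.$$
The other waiting times sum to $O(\log^2T/\alpha)$, which is at most $\delta n/12$ by (12) when $C$ is large. A large $C$ also makes $n$ large. Hence $t_K\le(1-\delta/7)n$.

For $t\in[t_K,n]$, consider deviations at state $K$ alone. If $K\ge1$, the value of state $K-1$ has modulus at most $\sigma_K$, so
$$\mathrm{Gap}_t\ge\sigma_K(|x_t|+|y_t|-2p_K)\ge\sigma_K/2.$$
If $K=0$, then $\mathrm{Gap}_t\ge\frac34\sigma_0|z_t+\frac14|\ge\sigma_0/8$. Since $\eta\le1$, both cases give
$$\mathrm{Gap}_t\gtrsim\min\{1,\gamma\sqrt\alpha/\eta\}\ge\gamma\sqrt\alpha\qquad\text{for }(1-\delta/7)n\le t\le n.\tag{14}$$
Summing over these times and using (12) completes the proof. ∎

## C. Proofs for Section 5

### C.1 Proof of Theorem 3

Here policies are probability vectors again. Shift the rewards so that $r_1\in[0,1]$ and $r_2=\pm r_1$. The two critics agree up to the same sign, so we write $\mathcal V_t$ and $\mathcal Q_t$ for those of player 1. Their entries lie in $[0,\frac1{1-\gamma}]$. Thus $\mathcal Q_t$ has spectral norm at most $L:=A/(1-\gamma)$, and $\eta L\le\sqrt{1-\gamma}/8$.

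At a fixed state, let $g_t^x=\mathcal Q_ty_t$ and $g_t^y=\pm\mathcal Q_t^\top x_t$. Define
$$q_t=x_t^\top\mathcal Q_ty_t,\qquad\mathcal E_t=q_t-\mathcal V_{t-1},\qquad\zeta_t^x=\|x_t-\bar x_t\|^2,\qquad\chi_t^x=\|\bar x_{t+1}-x_t\|^2.$$
Define $\zeta^y_t$ and $\chi^y_t$ likewise, and put $\zeta_t=\zeta^x_t+\zeta^y_t$ and $\chi_t=\chi^x_t+\chi^y_t$. The local gap is
$$\mathrm{gap}_t=\max_{x'}\langle g_t^x,x'-x_t\rangle+\max_{y'}\langle g^y_t,y'-y_t\rangle.$$

**Lemma 5 (From local gaps to the Nash gap).** *There are distributions $d_t$ on states such that*
$$\mathrm{Gap}_t\le\frac4{1-\gamma}\sum_sd_t(s)\big(\mathrm{gap}_t(s)+|\mathcal E_t(s)|\big)$$
*and, for every time interval $J$,*
$$\sum_{t\in J}\sum_sd_t(s)\,\mathrm{gap}_t(s)\lesssim\frac1\eta\Big(|J|\,\tilde\kappa_\rho\max_s\sum_{t\in J}(\zeta_t+\chi_t)(s)\Big)^{1/2}.$$

*Proof.* Telescoping along a trajectory gives, for any policies $x'$ and $y'$,
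$$V_1^{x',y'}(\rho)-\mathcal V_{t-1}(\rho)=\frac1{1-\gamma}\sum_sd_\rho^{x',y'}(s)\big(x_s'^\top\mathcal Q_t(s)y_s'-\mathcal V_{t-1}(s)\big).$$
Apply this identity to the four values in $\mathrm{Gap}_t$, and let $d_t$ be the average of the four visitation distributions. This proves the first bound.

The optimality condition for $\bar x_{t+1}$ gives
$$\langle g_t^x,x'-x_t\rangle\le\tfrac{\sqrt2}\eta\|\bar x_{t+1}-\bar x_t\|+L\|\bar x_{t+1}-x_t\|.$$
Hence $\mathrm{gap}_t\lesssim\sqrt{\zeta_t+\chi_t}/\eta$. The second bound follows from Cauchy–Schwarz and $\sum_s\max_td_t(s)\le\tilde\kappa_\rho$. ∎

The next lemma is a version of the monotonicity lemma of Ding et al. (2022). We include a short proof for our range of stepsizes.

**Lemma 6 (Cooperative critic).** *In a cooperative game, every state satisfies $\mathcal E_t\ge0$ for all $t$, and $\sum_t(\zeta_t+\chi_t)\le3\eta/(1-\gamma)$.*

*Proof.* The optimality conditions of the two projections give
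$$\eta\langle g_t^x,x_{t+1}-\bar x_{t+1}\rangle\ge\zeta^x_{t+1},\qquad\eta\langle g^x_t,\bar x_{t+1}-x_t\rangle\ge\tfrac12(\chi^x_t-\zeta^x_t),$$
and likewise for $y$. Also,
$$|(x_{t+1}-x_t)^\top\mathcal Q_t(y_{t+1}-y_t)|\le L(\zeta_{t+1}+\chi_t).$$
Since $\eta L\le\frac18$, these combine to give
$$\eta\,(x_{t+1}^\top\mathcal Q_ty_{t+1}-q_t)\ge\tfrac78\zeta_{t+1}+\tfrac38\chi_t-\tfrac12\zeta_t.\tag{15}$$

We show by induction that $\eta\mathcal E_t\ge\frac34\zeta_t$ at all states. This holds at $t=1$, where $\zeta_1=0$. If it holds at $t$, then $\mathcal V_t\ge\mathcal V_{t-1}$, so $\mathcal Q_{t+1}\ge\mathcal Q_t$ entrywise. Thus (15) also bounds $\eta(q_{t+1}-q_t)$ from below. It follows that
$$\eta\mathcal E_{t+1}=\eta(q_{t+1}-q_t)+(1-\alpha_t)\eta\mathcal E_t\ge\tfrac78\zeta_{t+1}+\big(\tfrac58-\tfrac12\big)\zeta_t,$$
which completes the induction. Summing the bound on $\eta(q_{t+1}-q_t)$ gives $\frac38\sum_t(\zeta_t+\chi_t)\le\eta/(1-\gamma)$. ∎

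In a zero-sum game, let $V^\star$ be the minimax value and $Q^\star=r_1+\gamma\mathbb PV^\star$. By Shapley (1953), the matrix game $Q^\star(s)$ has value $V^\star(s)$. Let $(x^\star,y^\star)$ be a saddle point of this matrix game. Put $\Delta_t=\|\mathcal V_t-V^\star\|_\infty$, $\alpha_0=\frac16$, and $\chi_0^x=\chi_0^y=0$. The saddle-point property gives
$$\langle g_t^x,x^\star-x_t\rangle\ge V^\star-q_t-\gamma\Delta_{t-1},\qquad\langle g_t^y,y^\star-y_t\rangle\ge q_t-V^\star-\gamma\Delta_{t-1}.\tag{16}$$

**Lemma 7 (Zero-sum critic).** *In a zero-sum game, for every $t\ge0$, every $m\ge1$, and every state,*
$$\Delta_t\le\frac{24\,\alpha_t}{\eta(1-\gamma)},\qquad\sum_{m\le t<2m}(\zeta_t+\chi_t)\lesssim\frac{m\alpha_m}{1-\gamma}.$$

*Proof.* With $g_0^x=0$, the standard inequality for optimistic gradient (Rakhlin and Sridharan, 2013) is
$$2\eta\langle g^x_t,x^\star-x_t\rangle\le X_t-X_{t+1}-\zeta_t^x-\chi_t^x+2\eta^2\|g_t^x-g^x_{t-1}\|^2,$$
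where $X_t=\|\bar x_t-x^\star\|^2$. It follows by adding the optimality conditions for $\bar x_{t+1}$ and $x_t$ and using $\|\bar x_{t+1}-x_t\|\le\eta\|g^x_t-g^x_{t-1}\|$. The same inequality holds for $y$, with $Y_t=\|\bar y_t-y^\star\|^2$.

We have $\|g_1^x\|\le L$, and $\|g^x_t-g^x_{t-1}\|\le L\|y_t-y_{t-1}\|+L\alpha_{t-1}$ for $t\ge2$. Let $c=(1-\gamma)/4\ge8\eta^2L^2$. Together with (16), these bounds give
$$\begin{aligned}
2\eta(V^\star-q_t-\gamma\Delta_{t-1})&\le X_t-X_{t+1}-\zeta^x_t-\chi^x_t+c(\zeta^y_t+\chi^y_{t-1})+\alpha_{t-1},\\
2\eta(q_t-V^\star-\gamma\Delta_{t-1})&\le Y_t-Y_{t+1}-\zeta^y_t-\chi^y_t+c(\zeta^x_t+\chi^x_{t-1})+\alpha_{t-1}.
\end{aligned}\tag{17}$$

**Bounding $\Delta_t$.** Add $c$ times either line of (17) to the other, and divide by $2\eta(1-c)$. Since $\gamma\frac{1+c}{1-c}\le\frac{1+\gamma}2$, we obtain
$$\pm(q_t-V^\star)\le\tfrac{1+\gamma}2\Delta_{t-1}+\tfrac1\eta\big(\Psi^\pm_t-\Psi^\pm_{t+1}+\alpha_{t-1}\big).$$
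Here
$$\Psi_t^-=\frac{X_t+cY_t+c\chi^y_{t-1}+c^2\chi^x_{t-1}}{2(1-c)}\in[0,3],$$
and $\Psi_t^+$ is obtained by exchanging the players. Define
$$W_t=\max_{s,\pm}\Big\{\pm\big(\mathcal V_t(s)-V^\star(s)\big)+\frac{\alpha_t}\eta\Psi^\pm_{t+1}(s)\Big\}\ge\Delta_t.$$
The critic update and the inequality $\alpha_t\le(1-\alpha_t)\alpha_{t-1}+\alpha_t^2$ yield
$$W_t\le\big(1-\tfrac{1-\gamma}2\alpha_t\big)W_{t-1}+4\alpha_t\alpha_{t-1}/\eta.$$
The rates (2) satisfy
$$\frac{\alpha_t}{\alpha_{t-1}}\ge1-\frac1{H+t}\ge1-\frac{1-\gamma}4\alpha_t.$$
Starting from $W_0\le\frac1{1-\gamma}+\frac1{2\eta}$, induction gives $W_t\le\frac{24\alpha_t}{\eta(1-\gamma)}$.

**Bounding the movement.** Add the two lines of (17) and sum over $m\le t<2m$. This gives
$$\sum_{m\le t<2m}(\zeta_t+\chi_t)\lesssim1+\frac{m\alpha_{m-1}}{1-\gamma}.$$
Finally, $\alpha_{m-1}\le2\alpha_m$ and $m\alpha_m\ge\frac1{12}$. ∎

*Proof of Theorem 3.*

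**Cooperative games.** By Lemma 6, $\mathcal E_t=(\mathcal V_t-\mathcal V_{t-1})/\alpha_t\ge0$. Thus $\sum_{t\le T}\mathcal E_t(s)\le\frac1{(1-\gamma)\alpha_T}$ at every state, and
$$\sum_{t\le T}\sum_sd_t(s)|\mathcal E_t(s)|\le\frac{\tilde\kappa_\rho}{(1-\gamma)\alpha_T}.$$
Lemmas 5 and 6 now give the first bound.

**Zero-sum games.** By (16), $|\mathcal E_t|\le\mathrm{gap}_t+2\Delta_{t-1}$. Lemmas 5 and 7 therefore give
$$\sum_{m\le t<2m}\mathrm{Gap}_t\lesssim\frac{m\sqrt{\tilde\kappa_\rho\alpha_m}}{\eta(1-\gamma)^2}.$$
Since $t\alpha_t$ is non-decreasing, $m\sqrt{\alpha_m}\le\sqrt{mT\alpha_T}$ for $m\le T$. Summing over the powers of two $m\le T$ gives the second bound. The last assertion of the theorem follows by substitution. ∎

### C.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For large $T$, use Theorem 1 if $\bar\alpha\le T^{-2/3}$ and Theorem 2 otherwise. This gives the lower bound of order $T^{-1/3}$.

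If $T\bar\alpha<C\log^2T$, Theorem 1 gives $\mathcal R_{\rm co}(T)\gtrsim\gamma/\log^2T$. Otherwise, multiply the bound of Theorem 1 by the square of the bound of Theorem 2. The lower bounds for the parameters (2) come from the same two theorems, and all upper bounds come from Theorem 3. ∎

*Proof of Corollary 2.* Take a disjoint union of games and mix their initial distributions. The algorithm runs separately on the components. Both $\mathrm{Gap}_t$ and $\tilde\kappa_\rho$ are the corresponding weighted averages.

Let $t_1$ be a large constant, independent of $T$. By (3), the one-state game with $r_1=a/(8t_1)$ and $r_2=\pm r_1$ has gap at least $1/(16t_1)$ for all $t\le t_1$. Give it weight $\frac12$. It remains to cover the times in $(t_1,T]$.

**Cooperative games.** Use copies of the game in Lemma 2. Their times $t_0$ start at a large constant and advance by $t_0\mapsto t_0+\lfloor1/(16\alpha_{t_0})\rfloor$. Since $16/\eta\le1/(16\alpha_{t_0})$, consecutive intervals of large gap overlap. Each advance multiplies $t_0$ by a bounded factor, so the sum of $\alpha_t$ across it is bounded below. Hence $O(\sum_{t\le T}\alpha_t)$ copies cover $(t_1,T]$. Give them equal weights.

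**Zero-sum games.** Here $t^2\alpha_t$ is increasing. For every large $n$, (14) therefore provides a game with gap of order at least $n^{-p/2}$ on $[(1-\delta/7)n,\,n]$. Use these games for all $n_j=\lceil(1-\delta/7)^jT\rceil\ge t_1$, $j\ge0$, with weights proportional to $(1-\delta/7)^{jp/2}$. These weights have a bounded sum before normalization. Each component thus contributes order $T^{-p/2}$ on its interval, and the intervals cover $(t_1,T]$. ∎

## D. Proofs for Section 6

Let $U=2\pi/\gamma$ and $\lambda=-1+\mathrm i\gamma/2$. Choose $\tau=\tau(\gamma)>0$ with $e^{-2U}(\frac1{16\tau}-7)\ge20$. Then take $\varepsilon=\varepsilon(\gamma)\in(0,\frac1{16})$ sufficiently small. In this section, the constants in $O(\cdot)$ depend only on $\gamma$ and $\tau$, and not on $\varepsilon$.

Since $\alpha_t\to0$, we can choose $t_0$ with
$$\eta(t_0-1)\ge\tfrac12,\qquad\alpha_{t_0}\le\eta\gamma\tau\varepsilon^3.\tag{18}$$

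The state space is $\mathbb Z_4$, and $\rho$ is uniform. Let $P_0(s'\mid s)=\frac12\mathbf 1\{s'=s+1\}+\frac18$ and $\psi=(\gamma/2,\,1,\,-\gamma/2,\,-1)$. Transitions follow $P_0$, except that
$$\mathbb P(\cdot\mid0,a,b)=P_0(\cdot\mid0)+\varepsilon(a+b)\psi.$$
States $1$ and $3$ pay zero. State $2$ is the timer of Lemma 1 for the time $t_0$. At state $0$,
$$r_1(0,a,b)=r_2(0,b,a)=\tau\big(\gamma\varepsilon^2a+(1-\gamma\varepsilon^2)b\big).$$

For $v\in\mathbb R^4$, put $\hat v=\sum_s\mathrm i^{-s}v_s$. Direct calculation gives
$$\widehat{(\gamma P_0-I)v}=\lambda\hat v,\qquad\psi^\top v=\mathrm{Im}(\lambda\hat v).\tag{19}$$

**Lemma 8 (Potential property).** *This game is an MPG, and action $+1$ is strictly dominant at state $0$. If both players choose $-1$ there, the gap is at least $\tau\gamma\varepsilon^2$.*

*Proof.* Let $r_i^{x,y}$ be the vector of expected rewards, and let $v=(I-\gamma P_0)^{-1}r_i^{x,y}$. By (19), $-\lambda\hat v=r_i^{x,y}(0)-r_i^{x,y}(2)$ is real, so $\psi^\top v=0$. Hence $v$ also solves the Bellman equation for $\mathbb P$. That is,
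$$V_i^{x,y}=(I-\gamma P_0)^{-1}r_i^{x,y}.$$
Let $\varphi$ equal $\tau\gamma\varepsilon^2(a+b)$ at state $0$ and the common reward elsewhere. Then $\Phi^{x,y}=(I-\gamma P_0)^{-1}\varphi^{x,y}$ is a potential. The matrix $(I-\gamma P_0)^{-1}$ is positive and has column sums $1/(1-\gamma)$, which gives the other two claims. ∎

*Proof of Theorem 4.*

**Reduction to the plane.** By symmetry, the players have equal policies and equal critics at all times. Let $x_t$ be their mean action at state $0$, and put $Z_t=(R_\infty-\lambda\hat{\mathcal V}_t)/\tau$. The critic is bounded by $1/(1-\gamma)$, so $Z_t=O(1)$. By (1) and (19),
$$Z_t=Z_{t-1}+\alpha_t\lambda\Big(Z_{t-1}-x_t-\frac{R_\infty-R_t}\tau+2\gamma\varepsilon x_t\,\mathrm{Im}Z_{t-1}\Big).\tag{20}$$
The last term in the parentheses is $O(\varepsilon)$. The slope at state $0$ is
$$g_t=\gamma\tau\varepsilon\,(\varepsilon-\mathrm{Im}Z_{t-1}).$$

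After $t_0$, we measure durations by the sum of the critic rates, which we call *critic time*. By (18), each step moves $Z$ by $O(\varepsilon^3)\le\varepsilon$. Equations (3) and (18) also give a switching rule:

> If $\mathrm{Im}Z\ge2\varepsilon$ persists, then $x=-1$ after critic time $O(\varepsilon)$, and $x$ stays there while the inequality holds. The same is true for $\mathrm{Im}Z\le-2\varepsilon$ and $x=+1$.

Let $\vartheta=e^{-U}$. We say that $Z$ is in *position $\pm$* if $\pm\mathrm{Re}Z\ge1+\vartheta$ and $|\mathrm{Im}Z|\le2\varepsilon$.

**Starting the cycle.** We have $|1+\alpha_t\lambda|\le1-\alpha_t/2$ and $|\lambda|\le\frac32$. The sequence $Z_t-R_\infty/\tau$ starts at zero. Until time $t_0$, its input in (20) has modulus at most $2+\frac1{16\tau}$. Its modulus therefore stays below $6+\frac3{16\tau}$, which gives $|Z_{t_0}|\ge\frac1{16\tau}-6$.

The timer reaches $R_t=R_\infty$ within critic time $O(\varepsilon)$ after $t_0$. Restart critic time $u$ at that moment, so that $|Z(0)|\ge\frac1{16\tau}-7$. The same estimate shows that
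$$|Z(u)-e^{\lambda u}Z(0)|\le6+O(\varepsilon)\le7\qquad(0\le u\le2U).$$
The spiral $e^{\lambda u}Z(0)$ has modulus at least $20$ on this interval, and it is real at some $u_\star\in[U/2,3U/2]$. On $[u_\star-U/4,\,u_\star+U/4]$, it follows that $|\mathrm{Re}Z|\ge2$ and that $\mathrm{Im}Z$ changes sign. Some iterate is therefore in position $+$ or $-$.

**Sustaining the cycle.** Suppose that $Z$ is in position $+$, and restart critic time. By (20), $\mathrm{Im}Z$ changes at the rate
$$\tfrac\gamma2(\mathrm{Re}Z-x)-\mathrm{Im}Z+O(\varepsilon).$$
Since $Z$ has speed $O(1)$, this rate is at least $\gamma\vartheta/4$ on an interval $[0,u_1]$, whatever the values of $x\in[-1,1]$. Here $u_1\in(0,U/2)$ does not depend on $\varepsilon$.

Thus $\mathrm{Im}Z\ge2\varepsilon$ from critic time $O(\varepsilon)$ until the first time $u_2>u_1$ at which this inequality fails. By the switching rule, $x=-1$ from critic time $O(\varepsilon)$ until $u_2$. Up to time $\min\{u_2,2U\}$, the recursion (20) then gives
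$$Z(u)=-1+\big(1+\mathrm{Re}Z(0)\big)e^{\lambda u}+O(\varepsilon).$$
The main term has imaginary part $(1+\mathrm{Re}Z(0))\,e^{-u}\sin(\gamma u/2)$. Hence $u_2=U+O(\varepsilon)$. At that time,
$$|\mathrm{Im}Z|\le2\varepsilon,\qquad\mathrm{Re}Z\le-1-2\vartheta+O(\varepsilon)\le-1-\vartheta,$$
so $Z$ is in position $-$. The same argument with the signs reversed leads back to position $+$. Since $\sum_t\alpha_t=\infty$, the cycle repeats forever, and $x=-1$ during at least a third of the critic time of each cycle.

**Bounding the regret.** Lemma 8 now gives
$$\liminf_{T\to\infty}\frac{\sum_{t\le T}\alpha_t\,\mathrm{Gap}_t}{\sum_{t\le T}\alpha_t}\ge\frac{\tau\gamma\varepsilon^2}3.$$
By summation by parts, this ratio is a weighted average of Nash-Regret$(t)$ over $t\le T$. The weights are $t(\alpha_t-\alpha_{t+1})\ge0$ for $t<T$ and $T\alpha_T$ for $t=T$, and their sum $\sum_{t\le T}\alpha_t$ diverges. Therefore
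$$\limsup_{T\to\infty}\ \text{Nash-Regret}(T)\ge c(\gamma):=\tau\gamma\varepsilon^2/3.\qquad∎$$
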